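# Exact Counts of Balanced Binary Attributes: A Sharp Threshold for Induced-Neighbor Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kifer and Machanavajjhala adapted differential privacy to previously released exact statistics by introducing induced neighbors. They also described free-lunch privacy, which needs no assumptions about the data and offers almost no utility. In this paper we ask how many exact counts it takes to turn the first definition into the second.

We consider $n$ individuals and $d$ binary attributes whose histograms are published, with all frequencies bounded away from 0 and 1. Utility is governed by the diameter of the neighbor graph, and we show that it has a sharp threshold at $d^*=2\log n/\log\log n$ as $n\to\infty$. If $d\sim\gamma d^*$ with $0<\gamma\le1$, the diameter is $n^{1-\gamma+o(1)}$. If $d\ge\gamma d^*$ for a fixed $\gamma>1$, the answer depends on whether the list of individuals is public. When it is, the diameter is bounded, so every private algorithm satisfies free-lunch privacy on the consistent tables, up to a constant factor in $\epsilon$. For anonymous contingency tables, the diameter is instead $n^{\Theta(1/\log\log n)}$ as long as $d$ is polylogarithmic in $n$.

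**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Statistical Databases; K.4.1 [Computers and Society]: Privacy

**General Terms:** Security, Theory

## 1. INTRODUCTION

Data curators often have to publish some statistics exactly. Kifer and Machanavajjhala [13] showed that such a release can undermine later uses of differential privacy [7]. Their remedy is to compare tables that are consistent with the release and whose difference cannot be broken into smaller consistent changes. In their motivating example, a university publishes one histogram for each attribute of its employees, and an economist then asks whether two attributes are independent.

We study this example for binary attributes. A *table* is an $n\times d$ matrix of bits, with $d\ge2$. It is *consistent* if it has the published column sums. Throughout, these sums lie in $[\beta n,(1-\beta)n]$ for a fixed $\beta\in(0,1/2]$. A nonempty list of vectors is *minimal* if it sums to zero and no nonempty proper sublist does. Induced neighbors [13, Definition 4.4] then take one of two forms.

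DEFINITION 1.1. (Anonymous Neighbors). *Regard tables as multisets of rows. Given consistent tables $x,y$, cancel their common rows. List the vector $(1,v)$ for each remaining row $v$ of $x$ (a deletion) and $-(1,w)$ for each remaining row $w$ of $y$ (an insertion). The tables are neighbors if this list is minimal.*

DEFINITION 1.2. (Roster Neighbors). *Let row $i$ belong to individual $i$. Consistent tables $x,y$ are neighbors if the list of nonzero row differences $y_i-x_i$ is minimal.*

The first form is the one for ordinary contingency tables. The second results when tuples also carry an identifier whose histogram, the roster, is public. It coincides with the neighbor relation of Blowfish privacy with full-domain secrets [12].

In either model, an algorithm $\mathcal A$ is *$\epsilon$-private* if $P(\mathcal A(x)\in S)\le e^\epsilon P(\mathcal A(y)\in S)$ for all sets $S$ and all neighbors $x,y$. It satisfies *$\epsilon$-free-lunch privacy* [13, Definition 2.3] on the consistent tables if this inequality holds for all consistent $x,y$.

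Free-lunch privacy was introduced as an example of a definition too strong to be useful, while induced neighbors were meant to be used. The gap between them is the diameter of the neighbor graph, which we denote by $D_{\rm anon}$ or $D_{\rm ros}$. For ordinary bounded differential privacy the diameter is $n$, so we can think of it as an effective database size.

Logarithms are to base 2, and implied constants may depend on $\beta$. Put
$$d^*=\frac{2\log n}{\log\log n}.$$

THEOREM 1.1 (THRESHOLD). *Fix $\beta$ and let $n\to\infty$, with any published column sums in $[\beta n,(1-\beta)n]$.*

*(a) If $d/d^*\to\gamma\in(0,1]$, then $D_{\rm ros}$ and $D_{\rm anon}$ are both $n^{1-\gamma+o(1)}$.*

*(b) If $d\ge\gamma d^*$ for a fixed $\gamma>1$, then $D_{\rm ros}$ is at most a constant depending on $\beta$ and $\gamma$.*

*(c) Under the same condition, $D_{\rm anon}\le n^{O(1/\log\log n)}$.*

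*(d) If $d=n^{o(1)}$, then $D_{\rm anon}\ge n^{\Omega(1/\log d)}$.*

*In particular, $D_{\rm anon}=n^{\Theta(1/\log\log n)}$ when $\gamma d^*\le d\le(\log n)^{O(1)}$ for a fixed $\gamma>1$.*

It follows from work of Alon and Vũ [1] that *some* minimal lists are extremely long. That is a statement about worst-case sensitivity, and it leaves open the possibility of accurate answers on most tables. The upper bounds in Theorem 1.1 apply to *every* pair of consistent tables.

For balanced binary attributes, our contributions are that we (1) locate the threshold, including its leading constant, and determine the exponent of the diameter below it, (2) show that with a roster, $o(\log n)$ exact counts force free-lunch privacy, even if one only protects against attackers who believe that records were generated independently, and (3) show that without a roster, no subpolynomial number of counts does so.

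Section 2 relates the diameter to utility and derives the consequences of Theorem 1.1. Section 3 treats tables with a roster, and Section 4 treats anonymous tables. We discuss related work in Section 5.

## 2. ANALYSIS OF UTILITY

### 2.1 Diameter and the Discriminant

Every zero-sum list splits into minimal lists. Applying these one at a time gives a path between any two consistent tables, so both neighbor graphs are connected. They are different graphs, as the following example shows.

EXAMPLE 2.1. *Let $x$ have rows $000,000,111,111$ and let $y$ have rows $110,001,011,100$. The row differences $+110,+001,-100,-011$ form a minimal list, so $x$ and $y$ are roster neighbors. They are not anonymous neighbors, because deleting $000,111$ and inserting $110,001$ already preserves the counts.*

The *discriminant* $\omega(k,\mathcal A)$ of [13] measures whether $\mathcal A$ can answer any query at all. It is the supremum of $\min_iP(\mathcal A(x^i)\in S_i)$ over tables $x^1,\dots,x^k$, which we require to be consistent, and disjoint sets $S_1,\dots,S_k$. The next proposition is a standard use of group privacy and the Laplace mechanism.

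PROPOSITION 2.1. *Let the neighbor graph have diameter $D$, and let $k\ge2$. Every $\epsilon$-private algorithm satisfies $\epsilon D$-free-lunch privacy on the consistent tables. The supremum $\omega$ of $\omega(k,\mathcal A)$ over such algorithms satisfies*
$$1-e^{-\epsilon\lfloor D/(k-1)\rfloor/2}\ \le\ \omega\ \le\ \frac{e^{\epsilon D}}{k-1+e^{\epsilon D}}.$$

PROOF. Multiplying the privacy inequalities along a path gives the first claim. If $P(\mathcal A(x^i)\in S_i)\ge c$ for all $i$, then the distribution of $\mathcal A(x^1)$ gives $c+(k-1)e^{-\epsilon D}c\le1$. This is the upper bound.

For the lower bound, take a shortest path of length $D$. Release the distance from its first table to the input, plus Laplace$(1/\epsilon)$ noise. Choose $k$ tables on the path at spacing $\lfloor D/(k-1)\rfloor$, and take open intervals of that length centered at their true answers. □

Thus $1/D$ is, up to a constant factor, the smallest $\epsilon$ at which any two consistent tables can be reliably told apart.

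### 2.2 The Length of a Step

We will repeatedly use that if $m/d^*\to\gamma\in(0,\infty)$, then
$$m^{m/2}=n^{\gamma+o(1)}\qquad\text{and}\qquad2^{O(m)}=n^{O(1/\log\log n)}.\tag{1}$$
The following bound is classical (see [16, Chapter 4]).

LEMMA 2.1. *A minimal list of vectors in $\{0,\pm1\}^m$ has length at most $3^m(m+1)m^{m/2}$.*

PROOF. Its vector of multiplicities lies in the cone $\{\lambda\ge0:\sum_v\lambda_vv=0\}$, of dimension at most $3^m$. By Cramer's rule and Hadamard's inequality, each extreme ray has an integer generator with at most $m+1$ nonzero entries, each at most $m^{m/2}$. By Carathéodory's theorem, the multiplicity vector is a nonnegative combination of at most $3^m$ such generators. No coefficient exceeds 1, since that generator would be a proper zero-sum sublist. □

In both models, one step therefore changes a count query by at most $H=d^{d/2}2^{O(d)}$. Let $q$ count the rows whose first two attributes both equal 1. This is the number the economist needs. If the first two column sums are $c_1,c_2$, the largest and smallest values of $q$ on consistent tables differ by $\min(c_1,c_2,n-c_1,n-c_2)\ge\beta n$. Hence
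$$D_{\rm ros},\ D_{\rm anon}\ \ge\ \beta n/H.$$
By (1), this proves the lower bounds in Theorem 1.1(a).

### 2.3 Consequences of the Threshold

Say that $\mathcal A$ *limits inference* with parameter $\epsilon$ if the following holds for every prior with independent rows, conditioned on the published counts. For each individual $i$, each set $S$, and any two values $v,v'$ of $x_i$ that have positive probability,
$$P(\mathcal A(x)\in S\mid x_i=v)\le e^\epsilon P(\mathcal A(x)\in S\mid x_i=v').$$
This is an instance of Pufferfish privacy [14].

COROLLARY 2.1. *In the setting of Theorem 1.1, fix $\epsilon>0$ and $k\ge2$.*

*(i) If $d/d^*\to\gamma\in(0,\infty)$, the least worst-case expected absolute error of an $\epsilon$-private answer to $q$ is $n^{\min(\gamma,1)+o(1)}$ in both models.*

*(ii) Let $d\ge\gamma d^*$ for a fixed $\gamma>1$. If $\mathcal A$ is $\epsilon$-private in the roster model, or limits inference with parameter $\epsilon$, then it satisfies $C\epsilon$-free-lunch privacy on the consistent tables, where $C=C(\beta,\gamma)$. Its discriminant is bounded away from 1.*

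*(iii) The best discriminant of an $\epsilon$-private algorithm tends to 1 in the roster model if $d/d^*\to\gamma\in(0,1)$, and in the anonymous model whenever $d=n^{o(1)}$.*

PROOF. For (i), the Laplace mechanism has error at most $\min(H,n)/\epsilon$. Conversely, a shortest path between the extremes of $q$ contains neighbors $x,y$ with $|q(x)-q(y)|\ge\beta n/D$. By privacy and the triangle inequality, the expected errors at $x$ and $y$ sum to at least $e^{-\epsilon}\beta n/D$. Now apply Theorem 1.1.

An algorithm that limits inference is $\epsilon$-private in the roster model [12, Theorem 4.5]. Indeed, given neighbors $x,y$, draw row $i$ uniformly from $\{x_i,y_i\}$. Only $x$ and $y$ survive the conditioning. Parts (ii) and (iii) now follow from Theorem 1.1 and Proposition 2.1. □

Independence of records is the assumption under which [13] recommends differential privacy. Part (ii) says that beyond the threshold, this assumption is worth only a constant factor in $\epsilon$.

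## 3. TABLES WITH A ROSTER

In this section we show that, starting from any table, a constant fraction of the rows can be changed in a way that has very few zero-sum pieces. We tie a large set of rows to a smaller set, tie that set to a still smaller one, and continue until the columns run out.

### 3.1 Gears

DEFINITION 3.1. (Gear). *A gear of width $k$ is a pair of nonempty lists $\mathcal P,\mathcal Q$ of nonzero vectors in $\{0,1\}^k$ with equal sums, in which some entries of $\mathcal P$ are marked. The distinct vectors among the unmarked entries must be linearly independent, and no vector may occur unmarked in both lists.*

We use two immediate properties. First, the longer list is at most $k$ times as long as the shorter. Second, in any number of copies of a gear, two sublists with equal sums (one from each side) that contain no marked entry are both empty.

Example 2.1 gives the *small gear*, with $\mathcal P=(110,001)$, $\mathcal Q=(100,011)$, and $001$ marked. Larger gears come from the following result, which builds on a construction of Håstad [11].

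THEOREM 3.1 (ALON AND VŨ [1]). *For every $k$ there is an invertible $k\times k$ matrix with entries in $\{0,1\}$ whose inverse has an entry of absolute value at least $k^{k/2}2^{-O(k)}$.*

LEMMA 3.1. *For every large $k$ there is a gear of width $k$ with at most $2^{O(k)}$ marked entries, both of whose lists have length $k^{k/2}2^{\pm O(k)}$.*

PROOF. Let $A$ be the matrix of Theorem 3.1, with the large entry of $A^{-1}$ in position $(i,j)$. Put $a=|\det A|$ and $c=aA^{-1}e_j$. The entries of $c$ are integers, and by Hadamard's inequality their absolute values are at most $k^{k/2}$. Since $|c_i|\ge a\,k^{k/2}2^{-O(k)}$, we have $a\le2^{O(k)}$.

Let $\mathcal Q$ contain $c_l$ copies of column $l$ of $A$ whenever $c_l>0$. Let $\mathcal P$ contain $|c_l|$ copies whenever $c_l<0$, together with $a$ marked copies of $e_j$. The sums agree because $Ac=ae_j$. Both lengths lie between $|c_i|/k$ and $a+k\cdot k^{k/2}$. □

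A gear will be operated by two groups of rows with opposite bits. Every consistent table contains such groups.

LEMMA 3.2. *There is $\lambda=\lambda(\beta)\in(0,1)$ such that, among any $\lceil2w/\beta\rceil$ columns of a consistent table, there are $w$ columns with the following property. On these columns, some pattern and its complement each occur in at least $2\lambda^wn$ rows.*

PROOF. Put $L=\lceil2w/\beta\rceil$. Two independent uniformly random rows differ in each column with probability at least $2\beta(1-\beta)\ge\beta$. So with probability at least $\beta/2$ they differ in at least $\beta L/2\ge w$ of the $L$ columns. Some pair of patterns differing in at least $w$ places therefore has probability at least $(\beta/2)4^{-L}$. Each of the two patterns has at least that frequency. □

### 3.2 Chaining the Gears

LEMMA 3.3. *There is $c=c(\beta)\in(0,1/2)$ such that the following holds for large $n$. Let $x$ be consistent and let $J$ be a set of $m=\Theta(d^*)$ columns. There are columns $j_1,j_2\in J$, depending only on the restriction of $x$ to $J$, with this property. For any sets $G_1,G_2$ of at most $cn$ rows each, with $G_l$ constant in column $j_l$, there are a consistent table $z$ and a set $Z$ of rows such that:*

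- *$z$ differs from $x$ only in columns of $J$, and differs from $x$ in every row of $G_1\cup G_2$;*
- *every nonempty set of changed rows whose changes sum to zero meets $Z$;*
- *$|Z|\le T$, where $T=\lceil n/m^{(1/2-o(1))m}\rceil$.*

PROOF. Put $k=\lfloor m/\log m\rfloor$ and $N=\lceil Ck\rceil$, where $C=C(\beta)$ is large. We use $N$ stages with the small gear, then $N'$ stages with the gear of width $k$ from Lemma 3.1, and then $N$ more stages with the small gear. Here $N'$ is the largest integer with
$$10N+N'(k+2)+\lceil2(k+2)/\beta\rceil\le m,$$
so that $N'k=(1-o(1))m$.

*Choosing the columns.* Each stage receives its own block of $w$ columns of $J$, where $w$ is the width of its gear plus two. Two of these are *link columns*, and the others are *gear columns*. We choose the blocks one after another by Lemma 3.2. Each stage then has row sets $P,Q$ that carry complementary patterns on its block. By discarding at most half of $P$, we make $P$ constant in the first link column of the next stage, if there is one. Now $|P|,|Q|\ge\lambda^wn$. Let $j_1,j_2$ be the link columns of the first stage, and put $c=\lambda^5/2$.

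*One stage.* A stage receives two input sets of at most $u$ rows each, the $l$th of which is constant in its $l$th link column. The first stage receives $G_1,G_2$, with $u=\lfloor cn\rfloor$. Each later stage receives the output of its predecessor and the empty set.

Suppose the gear has $a$ marked entries and its shorter list has length $b$. Take $\lceil u/b\rceil$ copies of it. Assign the entries on the $\mathcal P$ side to distinct rows of $P$, and those on the $\mathcal Q$ side to distinct rows of $Q$. Call these rows the *workers*. There are at least $u$ on each side. We make two kinds of changes.

1. Each worker flips the gear columns in the support of its vector.
2. For $l=1,2$, the $l$th link column is flipped in every row of the $l$th input set, and in equally many workers that hold the opposite bit.

Both preserve the column sums. The output of the stage is the set of $a\lceil u/b\rceil$ workers with marked entries, which lies in $P$. A row may serve in several stages, since different stages use different columns. Let $z$ be the final table and $Z$ the last output.

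*Zero-sum sets.* Let $S$ be a set of changed rows whose changes sum to zero, and suppose $S$ misses the output of some stage. Only the workers of that stage change its gear columns, so the second property of gears shows that $S$ contains none of them. The remaining rows that change a given link column belong to one input set, and all change it in the same direction. So $S$ also misses the inputs of the stage. By backward induction, a set $S$ that misses $Z$ misses all workers and all inputs, and is empty.

*Sizes.* It remains to check that $P$ and $Q$ always contain enough rows, and to bound $|Z|$. A small stage needs at most $u+1$ workers on each side, and these exist when $u\le cn$. It replaces $u$ by $\lceil u/2\rceil$. After the first $N$ stages, $u\le n2^{-N}+1$.

For the large gear, put $\kappa=b/a\ge k^{k/2}2^{-O(k)}\ge2$. A large stage replaces $u$ by at most $u/\kappa+a$, so $u\le n2^{-N}+1+2a\le cn$ throughout these stages. Each needs at most $k(u+b)$ workers on each side. Since $a$, $b$, $k$ and $\lambda^{-k}$ are all $n^{o(1)}$, this is at most $\lambda^{k+2}n$ when $C$ and $n$ are large.

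After the large stages, $u\le n/\kappa^{N'}+2a$. We may assume that $2^N\ge4a$. The last $N$ stages then leave
$$|Z|\le\left\lceil\frac{n}{2\kappa^{N'}}+\frac12\right\rceil\le\left\lceil\frac{n}{\kappa^{N'}}\right\rceil.$$
Finally, $\kappa^{N'}\ge m^{(1/2-o(1))m}$ because $\log k\sim\log m$ and $N'k\sim m$. □

### 3.3 The Collapse

PROPOSITION 3.1. *Let $h\ge2$ be a fixed integer, and let $m=\Theta(d^*)$ satisfy $m\le d-\lceil d/h\rceil$. Then $D_{\rm ros}=O(hT)$, with $T$ as in Lemma 3.3.*

PROOF. Split the columns into $h$ parts of size at most $\lceil d/h\rceil$. To pass from one consistent table to another, we correct one part $I$ at a time. Choose a set $J$ of $m$ columns outside $I$, and let $j_1,j_2$ be given by Lemma 3.3. Partition the rows into $O(1)$ groups of size at most $cn$, each constant in both $j_1$ and $j_2$.

Each column of $I$ can be brought to its target by disjoint transpositions of entries. Go through the pairs $G_1,G_2$ of distinct groups. For each pair, perform all outstanding transpositions, in all columns of $I$, whose two rows lie in $G_1\cup G_2$. This leaves the columns of $J$ unchanged. Let $x$ and $x'$ be the tables before and after one such pair is processed. It suffices to show that their distance is at most $2T$.

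Apply Lemma 3.3 to $x$ to obtain $z$ and $Z$. Every minimal piece of $z-x$ meets $Z$, so there are at most $T$ pieces. The difference $z-x'$ has the same nonzero rows as $z-x$, and agrees with it on $J$. Hence each of its minimal pieces also meets $Z$. Both $x$ and $x'$ are within distance $T$ of $z$. □

For Theorem 1.1(a), take $m=d-\lceil d/h\rceil$. By (1), $D_{\rm ros}\le n^{1-\gamma(1-1/h)+o(1)}$ for every fixed $h$, which gives the upper bound for the roster model. For part (b), take $m=\lceil(1+\gamma)d^*/2\rceil$ and a sufficiently large $h=h(\gamma)$. Then $T=1$ for large $n$.

## 4. CONTINGENCY TABLES

The changes built in Section 3 can fall apart when rows are anonymous, as Example 2.1 shows. In Section 4.1 we give a different construction, which loses a factor $2^{O(m)}$. In Section 4.2 we show that a loss of this form is unavoidable. We continue to number the rows, but only for bookkeeping.

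### 4.1 Short Paths

LEMMA 4.1. *There is $k_0$ such that, for every $k\ge k_0$, there is a minimal list of vectors $\pm(1,v)$, $v\in\{0,1\}^k$, with the following properties. It has $L_k\le k^{k/2}2^{O(k)}$ deletions. One pattern, which may be prescribed, is deleted $\mu_k\ge\max(2,k^{k/2}2^{-O(k)})$ times. No pattern is both deleted and inserted.*

PROOF. Take the gear of Lemma 3.1 and pad its shorter list with zero vectors until the lengths agree. Treat one side as deletions and the other as insertions. A zero-sum sublist with no marked entry consists of padding only, and so is empty. The whole list therefore splits into at most $2^{O(k)}$ minimal lists, one of which has length $k^{k/2}2^{\pm O(k)}$.

Half of its entries are deletions, and some pattern accounts for at least a $2^{-k}$ fraction of those. Complementing a coordinate of $v$ acts on $(1,v)$ as an invertible linear map, so this pattern may be prescribed. A minimal list of length greater than 2 contains no two opposite vectors. □

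Fix a set $J$ of $m=\Theta(d^*)$ columns. An *$r$-reserve* is a set of $r2^m$ rows in which every pattern on $J$ occurs $r$ times. A *round of size $u$* takes $u$ disjoint pairs of rows and, in each pair, exchanges the entries in some set of columns. The set may depend on the pair.

LEMMA 4.2. *For each $r\ge0$ there is an integer $g(r)\ge\max(1,2^{-O(m)}\min(r,m^{m/2}))$ such that any round of size $u$ on rows outside an $r$-reserve can be carried out in $2^{O(m)}(1+u/g(r))$ steps of the anonymous neighbor graph.*

PROOF. Choose the largest $k\in[k_0,m-2]$ with $L_k\le r/2$. If there is none, then $r=O(1)$. In that case take $g=1$ and handle the pairs separately, in at most two steps each. Otherwise take $g=\lfloor\mu_k/2\rfloor$. Either $k=m-2$ or $r<2L_{k+1}\le2^{O(m)}\mu_k$, so $g$ is as large as claimed. Split the reserve into two halves, each containing every pattern at least $L_k$ times.

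We treat the columns $j\in J$ one at a time, handling the columns outside $J$ together with the first of them. For a given $j$, divide the pairs into at most $4^m+u/g$ batches of at most $g$ pairs. Within a batch, all first rows have the same pattern $p$ on $J$, and all second rows have the same pattern $p'$. We show that a batch takes $O(m)$ steps.

Suppose first that all rows of the batch agree on a set $J'\subseteq J\setminus\{j\}$ of $k$ columns. Let $x,x'$ be the tables before and after the batch. Take the list of Lemma 4.1, prescribing this common pattern. Choose a set $W$ of rows whose patterns on $J'$ are exactly its deletions. We include all rows of the batch, which is possible because $2g\le\mu_k$, and take the other rows from the first half of the reserve.

In $x$, overwrite the entries of $W$ in the columns $J'$ with the insertions of the list. This gives a consistent table $z$. The list of deletions and insertions from $x$ to $z$ projects onto the minimal list of Lemma 4.1, so it is minimal. The same holds for $x'$, which differs from $x$ only within $W$ and outside $J'$. The batch thus takes two steps.

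In general, join $p$ to $p'$ by a shortest path in the cube, of length $s\le m$. We may assume $s\ge1$. Give each pair its own relay rows from the second half of the reserve, one for each interior pattern of the path. The transposition of the two ends of a path is a product of $2s-1$ transpositions of adjacent positions. Apply these to the columns to be exchanged, for all pairs of the batch at once. No column of $J$ other than $j$ is altered, so each of the $2s-1$ operations involves rows that agree on at least $m-2\ge k$ columns of $J\setminus\{j\}$. Each takes two steps, and at the end the relay rows are restored. □

A reserve speeds up every change, including the construction of a larger reserve.

PROPOSITION 4.1. *If $m=\Theta(d^*)$ and $m\le d$, then $D_{\rm anon}\le2^{O(m)}(1+n/m^{m/2})$.*

PROOF. Call a sequence of steps *short* if its length satisfies the stated bound. A concatenation of $(\log n)^{O(1)}$ short sequences is short. Let $r^*$ be the largest power of two with $r^*2^m\le\beta n/4$.

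Starting from any table, we build reserves in the first rows with $r=0,1,2,4,\dots,r^*$. To pass from $r$ to the next value, take the next $\max(1,r)2^m$ rows and give them the required patterns, one column at a time, by exchanges with later rows. Enough partners exist because each column contains each bit at least $\beta n$ times. These $m$ rounds are short by Lemma 4.2, since $r/g(r)\le2^{O(m)}(1+n/m^{m/2})$.

Next, two consistent tables that agree on an $r^*$-reserve are joined by a short sequence. To see this, take a sorting network of depth $O(\log^2n)$ [3] on the remaining rows, and run it on every column separately. Each layer is a round, and it is short because $r^*\ge n2^{-O(m)}$. Both tables are sorted into the same table.

Finally, let $x,y$ be consistent. Build $r^*$-reserves in both, obtaining $x^1,y^1$. Choose consistent tables $x^2,y^2$ that agree with $x^1,y^1$, respectively, on these reserves, and whose next $r^*2^m$ rows form one and the same $r^*$-reserve. They exist because at most $\beta n/2$ rows are prescribed. The preceding paragraph joins $x^1$ to $x^2$, $x^2$ to $y^2$, and $y^2$ to $y^1$. □

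Taking $m=d$ completes the proof of Theorem 1.1(a). Taking $m=\lfloor\min(\gamma,2)d^*\rfloor$ proves part (c).

### 4.2 Why Some Utility Survives

We now prove Theorem 1.1(d). The idea is that no single step can delete a large fraction of the rows of a random table.

Let $d=n^{o(1)}$. If $d^2<\log n$, then Section 2.2 gives $D_{\rm anon}\ge n^{1-o(1)}$, which suffices. So assume that $\log n\le d^2$, and set
$$\ell=\left\lfloor\frac{\log n}{100\log d}\right\rfloor,\qquad\alpha=(1-\beta)^\ell.$$
Then $\ell\to\infty$, $\ell\le d^2$, and $\alpha\ge n^{-0.01}$.

Write $\bar v=(1,v)$, with coordinates numbered $0,\dots,d$. Let $\Gamma=(\frac1n\mathbb Z/\mathbb Z)^{d+1}$, so that $|\Gamma|=\exp(n^{o(1)})$. Write $e(a)=e^{2\pi ia}$, and let $\|a\|$ be the distance from $a$ to the nearest integer.

#### 4.2.1 A generic table

Let $\nu$ be the product distribution on $\{0,1\}^d$ with the published frequencies. A *test* is either a single point of $\{0,1\}^d$ or an intersection of $\ell$ sets of the form $\{v:\psi\cdot\bar v\in I\}$, where $\psi\in\Gamma$ and $I$ is an arc of $\mathbb R/\mathbb Z$.

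LEMMA 4.3. *For large $n$ there is a consistent table $x$ that has at most $\nu(E)n+n^{0.7}$ rows in each test $E$.*

PROOF. There are $\exp(n^{o(1)})$ tests. Draw $n$ independent rows from $\nu$. By Hoeffding's inequality and a union bound, with positive probability every test count and every column sum is within $n^{0.6}$ of its mean. Correcting the column sums changes at most $dn^{0.6}$ rows. □

We also need to halve a list while controlling its sum very accurately and its Fourier coefficients roughly.

LEMMA 4.4. *Let $n$ be large. Consider a list of vectors in $\{0,\pm1\}^{d+1}$, at most $n$ of whose entries are called special. There are signs $\sigma_w=\pm1$, one for each entry $w$, such that*
$$\Big\|\sum_w\sigma_ww\Big\|_\infty\le d+1\qquad\text{and}\qquad\Big|\sum_{w\ \rm special}\sigma_we(\theta\cdot w)\Big|\le n^{0.7}\quad\text{for all }\theta\in\Gamma.$$

PROOF. We use the rounding step of Beck and Fiala [4]. Given weights $y_w\in[-1,1]$, we can move them along linear dependencies until at most $d+1$ lie in $(-1,1)$. This preserves $\sum y_ww$ and every weight already equal to $\pm1$.

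Divide the special entries into at most $n^{2/3}+1$ blocks of size at most $\lceil n^{1/3}\rceil$. In each block, apply the rounding step starting from zero weights. Then multiply the weights of each block by an independent random sign. Always $\sum y_ww=0$. For each $\theta$, Hoeffding's inequality gives $|\sum y_we(\theta\cdot w)|\le n^{0.69}$ except with probability $\exp(-n^{\Omega(1)})$. Fix signs for which this holds for all $\theta\in\Gamma$.

At most $n^{2/3+o(1)}$ special weights are still fractional. Give the nonspecial entries weight zero, apply the rounding step to the whole list, and round the remaining fractional weights, at most $d+1$ in number, to a nearest sign. The vector sum changes by at most $d+1$ in each coordinate. Each Fourier sum changes by at most $n^{2/3+o(1)}$. □

#### 4.2.2 No step deletes many generic rows

LEMMA 4.5. *Let $n$ be large and let $x$ be as in Lemma 4.3. If the deletions of a minimal list of vectors $\pm\bar v$ include a submultiset $S$ of the rows of $x$, then $|S|\le3\alpha n$.*

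PROOF. Suppose that $|S|>3\alpha n$, so that $|S|\ge n^{0.99}$. Put $\rho=d^{-5}$ and $\delta=d^{-13}$, and define
$$\varphi(\theta)=\frac1{|S|}\sum_{v\in S}e(\theta\cdot\bar v),\qquad B=\{\theta\in\Gamma:|\varphi(\theta)|\ge1-\delta\}.$$
We first cover $B$ by few small cells. We then use minimality to construct more orthogonal functions than these cells can accommodate.

*Step 1: $B$ can be partitioned into at most $n^{0.08}$ cells, such that $\|\theta_j-\theta'_j\|\le\rho$ for all $j$ whenever $\theta,\theta'$ share a cell.*

Start with $K=\{0\}$. At stage $l=1,\dots,\ell$, look for a vector $\psi^l\in B-B$ and a coordinate $j_l$ with
$$\|\psi^l_j\|\le\frac{\rho}{4\ell}\ \text{ for all }j\in K,\qquad\|\psi^l_{j_l}\|>\rho.$$
If they exist, add $j_l$ to $K$. If some stage fails, then $|K|\le\ell$. In that case cut the circle into $\lceil4\ell/\rho\rceil\le d^8$ equal arcs, and classify each $\theta\in B$ by the arcs containing its coordinates in $K$. This gives at most $d^{8\ell}\le n^{0.08}$ cells with the required property.

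Suppose instead that all $\ell$ stages succeed. For $\theta\in B$, the mean of $|e(\theta\cdot\bar v)-\varphi(\theta)/|\varphi(\theta)||^2$ over $v\in S$ is at most $2\delta$. Hence, for each $l$, there is $a_l$ such that the mean of $|e(\psi^l\cdot\bar v)-e(a_l)|^2$ is at most $8\delta$. Since $|e(a)-e(b)|\ge4\|a-b\|$, Markov's inequality shows that all but a fraction $8\ell\delta/\rho^2\le1/2$ of $S$ lies in the test
$$E=\{v:\|\psi^l\cdot\bar v-a_l\|\le\rho/4\ \text{ for }l=1,\dots,\ell\}.$$

Two distinct points $v,v'\in E$ cannot agree outside $\{j_1,\dots,j_\ell\}$. Otherwise, taking the largest $l$ with $v_{j_l}\ne v'_{j_l}$, we would have $\|\psi^l\cdot(\bar v-\bar v')\|>\rho-\rho/4>\rho/2$. Conditioning on the other coordinates therefore gives $\nu(E)\le(1-\beta)^\ell=\alpha$. By Lemma 4.3, $|S|\le2\alpha n+2n^{0.7}\le3\alpha n$, a contradiction.

*Step 2: cutting the list.*

Choose powers of two $M\in(n^{0.1}/2,n^{0.1}]$ and $t\in[d^{15},2d^{15})$. Call the entries of the minimal list that come from $S$ special. Halve the list recursively by Lemma 4.4 until there are $Mt$ parts, ordered as the leaves of the recursion tree.

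Errors from earlier levels are halved at each new level. So every node of the tree has a sum of $\ell_\infty$-norm at most $d+1$. An initial segment of the parts is a union of at most $\log n\le d^2$ nodes, and its sum has norm at most $2d^3$.

Similarly, the sum of $e(\theta\cdot w)$ over the special entries of any part is within $n^{0.7}$ of $|S|\varphi(\theta)/(Mt)$. Applying this also with $\theta=0$, we see that each part contains special entries, and that their mean of $e(\theta\cdot w)$ is
$$\varphi(\theta)+O(n^{-0.15})\qquad\text{uniformly in }\theta.\tag{2}$$

*Step 3: orthogonal functions.*

Group the parts into $M$ consecutive runs of $t$ parts. Let $s_i$ be the sum of all parts before run $i$. Let $X_i$ be $s_i$ plus one uniformly random special entry from each part of run $i$, chosen independently.

For $i<i'$, any value of $X_i$ and any value of $X_{i'}$ are the sums of two nonempty sublists, the first strictly contained in the second. By minimality, these sums differ. They also differ modulo $n$, because their coordinates are at most $2d^3+t<n/2$ in absolute value. By Parseval's identity, the $M$ functions
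$$f_i(\theta)=\mathbb E\,e(\theta\cdot X_i)$$
are pairwise orthogonal in $L^2(\Gamma)$, where $\Gamma$ carries the uniform probability measure.

*Step 4: counting dimensions.*

A sum of $t$ independent uniformly random special entries takes at most $(t+1)^d$ values. Parseval's identity therefore gives
$$\|\varphi^t\|_2\ge(t+1)^{-d/2}=e^{-O(d\log d)}.$$
Outside $B$, (2) shows that both $|f_i|$ and $|\varphi^t|$ are at most $(1-\delta/2)^t\le e^{-d^2/2}=o(\|\varphi^t\|_2)$. On $B$, (2) and $t=n^{o(1)}$ give
$$f_i(\theta)=(1+o(1))\,e(\theta\cdot s_i)\,\varphi(\theta)^t.$$
Within one cell of Step 1, the factor $e(\theta\cdot s_i)$ varies by at most $2\pi(d+1)\cdot2d^3\rho=o(1)$. All these estimates are uniform in $i$ and $\theta$.

Let $V$ be the span of the functions $\varphi^t\mathbf 1_C$, where $C$ ranges over the cells. We have shown that $\|f_i\|_2=(1+o(1))\|\varphi^t\|_2$, and that $f_i$ is within distance $o(\|f_i\|_2)$ of $V$. If $\Pi$ is the orthogonal projection onto $V$, then orthogonality of the $f_i$ gives
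$$n^{0.08}\ge\dim V=\operatorname{tr}\Pi\ge\sum_{i=1}^M\frac{\|\Pi f_i\|_2^2}{\|f_i\|_2^2}=(1-o(1))M.$$
This contradicts $M>n^{0.1}/2$. □

PROOF OF THEOREM 1.1(d). Let $x$ be as in Lemma 4.3, and let $y$ be the consistent table in which every column is sorted. Then $y$ has at most $d+1$ distinct rows. Single points are tests, so the multiset intersection of $x$ and $y$ has size at most $(d+1)((1-\beta)^dn+n^{0.7})=o(n)$.

Along any path from $x$ to $y$, the intersection of the current table with $x$ thus shrinks from size $n$ to size $o(n)$. The rows it loses in one step form a submultiset both of $x$ and of that step's deletions. By Lemma 4.5 there are at most $3\alpha n$ of them. The path has length at least $(1-o(1))/(3\alpha)=n^{\Omega(1/\log d)}$. □

## 5. RELATED WORK

Induced neighbors, the discriminant and free-lunch privacy are due to Kifer and Machanavajjhala [13]. They computed the sensitivity of a two-way table with fixed margins and gave hardness results for general constraints. The Pufferfish [14] and Blowfish [12] frameworks connect such neighbors to Bayesian attackers and give mechanisms for particular families of counts. Edwards et al. [8] bounded the leakage of Blowfish mechanisms in terms of the neighbor graph and its diameter. To our knowledge, the dependence of this diameter on the number of published binary counts had not been determined.

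Other treatments of exact statistics include subspace differential privacy [10], semi-differential privacy [6], and the specifications of Bailie, Gong and Meng [2]. These do not require all minimal changes to be hidden with the same $\epsilon$, so our impossibility results do not apply to them directly. Corollary 2.1(ii) does limit the inferential guarantees that any useful mechanism can offer in our setting.

Minimal lists correspond to elements of a Graver basis [16], and the neighbor graphs are fiber graphs. For a fixed constraint matrix, Stanley and Windisch [15] showed that the diameter grows linearly when the right-hand side is scaled, and that it becomes bounded if arbitrary multiples of a move count as one step. In Theorem 1.1 the matrix grows with $n$, and multiples are not allowed.

The growth rate $d^{d/2}$ comes from Håstad [11] and Alon and Vũ [1]. The indecomposable hypergraphs of [1] already yield particular pairs of neighbors that differ in $d^{(1/2+o(1))d}$ rows. What we add is a way to use such changes between arbitrary consistent tables, and a limit on their use in the anonymous model. In Lemma 4.5, Step 1 is in the spirit of Chang's lemma on large Fourier coefficients [5]. Step 3 extends the familiar observation that a minimal list has distinct partial sums, which Eisenbrand and Weismantel [9] combine with the Steinitz lemma.

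## 6. CONCLUSIONS

We asked how many exact counts turn induced-neighbor privacy into free-lunch privacy. For balanced binary attributes and a public roster, the answer is $(2+o(1))\log n/\log\log n$. For anonymous tables, the effective database size becomes subpolynomial at the same point, but it remains unbounded for every subpolynomial number of attributes.

These results are asymptotic, and we have not optimized their constants. We have not determined the constant in the exponent of $n^{\Theta(1/\log\log n)}$, and our anonymous bounds no longer match once $d$ is larger than polylogarithmic. It would be interesting to find the number of attributes at which anonymous tables collapse completely.
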